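# Spectral risk measures: a short derivation of the quadrangle statistic

Claude

*Autonomous unpublished manuscript*

**Abstract** Kouri showed that integrating the positive part of the average value-at-risk against a finite measure of mass greater than one yields, under an integrability condition, a regret whose statistic is an interval of averages value-at-risk. We give a short proof of this theorem. Splitting off the uppermost unit of mass writes the objective as a spectral risk plus two nonnegative integrals, and the statistic is the set on which both vanish. We also reprove Kouri's two consistency theorems for the trapezoidal approximation, under their original hypotheses, from a single error estimate.

**Keywords** Risk quadrangle · Spectral risk measures · Average value-at-risk · Superquantile regression · Quadrature

**Mathematics Subject Classification** 90C15 · 91G70 · 49J55

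## 1 Introduction

Decisions made under uncertainty are often judged by their worst outcomes as well as by their mean. A common model for such decisions is

$$\min_{z\in Z_{\rm ad}}\mathcal R(J(z)),\qquad \mathcal R(X)=\int \mathrm{AVaR}_\beta(X)\,d\mu(\beta),\tag{1}$$

where $J(z)$ is a random cost, $\mathrm{AVaR}_\beta$ is the average value-at-risk, and $\mu$ is a probability measure on the confidence levels. The functional $\mathcal R$ is a *spectral* risk measure [1]. The risk quadrangle [16] ties risk measures to regression by generating them from measures of regret; see [6] for a recent account. Rockafellar and Royset [13] found a regret whose statistic is AVaR, which is the basis of superquantile regression [14]. Kouri [9] replaced the scaled Lebesgue measure in their regret by a general measure $\nu$. His main theorem [9, Th. 2] identifies the resulting statistic.

This paper contributes proofs; the theorems are due to Kouri. We (i) derive his formula for the statistic, together with the associated risk, from one identity, and (ii) deduce his consistency results for minimizers and stationary points [9, Th. 3–4] from one quadrature estimate. No result of [9] is used in these proofs.

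Two routes to the statistic are known to us. The proof in [9] restricts the scalar variable to the range of $\beta\mapsto\mathrm{AVaR}_\beta(X)$ and compares objective values on three subintervals. It must keep track of the atoms of $\nu$ and of where this map is strictly increasing. The other route, in the spirit of [13], regards AVaR as the quantile function of an auxiliary random variable. It then needs the characterization of quantiles as minimizers [2, 15] and, for general $\nu$, an identification of the lower and upper quantiles of that variable. Our argument requires none of these steps. It uses no convexity or differentiation and distinguishes no cases.

The ingredients are classical. Selecting a fixed amount of mass from the top of a measure, dividing an atom if necessary, is the construction behind the tail distribution in [15], the Neyman–Pearson lemma and the bathtub principle [10, Th. 1.14]. The upper part of $\nu$ also appears in [9, Eq. (16)], where it is extracted after the theorem has been proved. We begin with this measure and keep the remainder, because the two supports determine the two endpoints of the statistic.

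Sections 2 and 3 fix notation and list the properties of AVaR that we need. Section 4 proves the main theorem. Sections 5 and 6, which do not depend on Sect. 4, treat quadrature and optimization.

## 2 Notation and terminology

Let $(\Omega,\mathcal F,\mathbb P)$ be a probability space, let $p\in[1,\infty)$, and let $\mathcal X=L^p(\Omega,\mathcal F,\mathbb P)$ with norm $\|\cdot\|_p$. We write $F_X^{-1}$ for the quantile function of $X$ and $x_+=\max\{x,0\}$. Weak convergence is denoted by $\rightharpoonup$. A map is *completely continuous* if it takes weakly convergent sequences to norm convergent ones.

All measures on $[0,1]$ below are finite Borel measures with no mass at $1$, and integrals without limits are over $[0,1)$. Such measures $\rho$ correspond bijectively, through $s\mapsto\rho([s,1])$, to the nonincreasing, left-continuous real functions on $[0,1]$ that vanish at $1$.

## 3 Risk measures

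For $X\in\mathcal X$ and $\beta\in[0,1)$, define

$$q_X(\beta):=\mathrm{AVaR}_\beta(X)=\frac1{1-\beta}\int_\beta^1F_X^{-1}(u)\,du.$$

The function $F_X^{-1}$ is nondecreasing and has the same law under Lebesgue measure as $X$ has under $\mathbb P$. Hence $q_X$ is continuous and nondecreasing on $[0,1)$, and

$$q_{X-t}=q_X-t\quad(t\in\mathbb R),\qquad |q_X(\beta)|\le(1-\beta)^{-1/p}\|X\|_p,\tag{2}$$

where the bound is Hölder's inequality. The main theorem needs no other facts about AVaR.

In Sects. 5 and 6 we also use that each $\mathrm{AVaR}_\beta$ is subadditive and positively homogeneous; see [2], or [7] for an elementary proof. With (2), subadditivity gives

$$|q_X(\beta)-q_Y(\beta)|\le(1-\beta)^{-1/p}\|X-Y\|_p.\tag{3}$$

## 4 The risk quadrangle

**Assumption 1** The measure $\nu$ on $[0,1]$ satisfies

$$1<\nu([0,1])<\infty,\qquad \nu(\{1\})=0,\qquad \int(1-\beta)^{-1/p}\,d\nu(\beta)<\infty.$$

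By (2), $q_X$ is then $\nu$-integrable for every $X\in\mathcal X$. The regret and error of [9] are

$$\mathcal V_\nu(X)=\int (q_X)_+\,d\nu,\qquad \mathcal E_\nu(X)=\mathcal V_\nu(X)-\mathbb E[X].$$

The associated risk and statistic are

$$\mathcal R_\nu(X)=\inf_{t\in\mathbb R}\{t+\mathcal V_\nu(X-t)\},\qquad \mathcal S_\nu(X)=\operatorname*{argmin}_{t\in\mathbb R}\{t+\mathcal V_\nu(X-t)\}.$$

Equivalently, $\mathcal S_\nu(X)$ is the set of minimizers of $t\mapsto\mathcal E_\nu(X-t)$, since the two objectives differ by the constant $\mathbb E[X]$.

**Theorem 1** (Kouri [9, Th. 2]) *Under Assumption 1, set $G(s)=\nu([s,1])$ and*

$$\gamma_0=\sup\{s\in[0,1]:G(s)>1\},\qquad\gamma_1=\inf\{s\in[0,1]:G(s)<1\}.$$

*Then, for every $X\in\mathcal X$,*

$$\mathcal S_\nu(X)=[\mathrm{AVaR}_{\gamma_0}(X),\,\mathrm{AVaR}_{\gamma_1}(X)],$$

*which is a single point when $\gamma_0=\gamma_1$. Moreover, $\mathcal R_\nu$ is the spectral risk measure of the probability measure $\mu$ given by $\mu([s,1])=\min\{G(s),1\}$.*

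*Proof* Split $\nu=\mu+\lambda$, where

$$\mu([s,1])=\min\{G(s),1\},\qquad\lambda([s,1])=(G(s)-1)_+.$$

Both right-hand sides are nonincreasing, left continuous and zero at $1$, so they define measures, and $\mu([0,1))=1$. We have $\mu([0,s))>0$ exactly when $G(s)<1$, and $\lambda([s,1])>0$ exactly when $G(s)>1$. Therefore

$$\max\operatorname{supp}\lambda=\gamma_0\le\gamma_1=\min\operatorname{supp}\mu<1.$$

Write $q=q_X$. Integrating $t+(q-t)_+=q+(t-q)_+$ against $\mu$ and adding $\int(q-t)_+\,d\lambda$ gives

$$t+\mathcal V_\nu(X-t)=\int q\,d\mu+\int(t-q)_+\,d\mu+\int(q-t)_+\,d\lambda.\tag{4}$$

A continuous nonnegative function has integral zero exactly when it vanishes on the support of the measure. Since $q$ is continuous and nondecreasing, the last two integrals in (4) vanish if and only if $t\le q(\gamma_1)$ and $t\ge q(\gamma_0)$, respectively. Such $t$ exist because $q(\gamma_0)\le q(\gamma_1)$. Thus the minimum of (4) is $\int q\,d\mu$, and it is attained precisely on $[q(\gamma_0),q(\gamma_1)]$. □

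*Remark 1* In [9], it is also assumed that $\mathbb P$ is nonatomic and that $\nu((0,1])>0$. The latter condition makes $\mathcal V_\nu$ a regular measure of regret, but neither is needed for Theorem 1.

*Remark 2* Evaluating $t+\mathcal V_\nu(X-t)$ at the minimizer $t=q_X(\gamma)$, for any $\gamma\in[\gamma_0,\gamma_1]$, recovers [9, Eq. (15)]:

$$\mathcal R_\nu(X)=(1-\nu([\gamma,1]))\,\mathrm{AVaR}_\gamma(X)+\int_{[\gamma,1)}\mathrm{AVaR}_\beta(X)\,d\nu(\beta).$$

If $d\nu=(1-\alpha)^{-1}d\beta$ with $0<\alpha<1$ and $p>1$, then $\mu$ and $\lambda$ are the restrictions of $\nu$ to $[\alpha,1]$ and $[0,\alpha]$. Hence $\gamma_0=\gamma_1=\alpha$, and we obtain the superquantile quadrangle of [13].

## 5 Quadrature approximation

From now on, $\mathcal R$ is the risk measure in (1), with $\mu$ as follows.

**Assumption 2** The probability measure $\mu$ on $[0,1]$ is absolutely continuous with respect to Lebesgue measure, and $\int(1-\beta)^{-1/p}\,d\mu(\beta)<\infty$.

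For $N\ge1$, put $h=1/(N+1)$ and choose nodes $0\le\beta_0<\dots<\beta_{N+1}=1$, depending on $N$, with $\mu([\beta_n,\beta_{n+1}])=h$ for $n=0,\dots,N$. The approximation in [9] takes the trapezoidal rule on these nodes, following work on monotone integrands [8, 12]. It then drops the node at $1$ and renormalizes the weights, which gives

$$\mathcal R_N(X)=\frac1{2N+1}\Big(q_X(\beta_0)+2\sum_{n=1}^Nq_X(\beta_n)\Big).$$

Both $\mathcal R$ and $\mathcal R_N$ are convex, and they are Lipschitz continuous by (3). The next estimate is a two-sided variant of [9, Prop. 4] for the normalized rule, and it likewise comes from lower and upper sums.

**Proposition 1** *Under Assumption 2, every $X\in\mathcal X$ satisfies*

$$|\mathcal R(X)-\mathcal R_N(X)|\le2\varepsilon_N\|X\|_p,\qquad\text{where}\quad\varepsilon_N:=\int_{\beta_N}^1(1-\beta)^{-1/p}\,d\mu(\beta)\to0.$$

*In particular,*

$$X_k\to X\ \text{in }\mathcal X,\quad N_k\to\infty\quad\Longrightarrow\quad\mathcal R_{N_k}(X_k)\to\mathcal R(X).\tag{5}$$

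*Proof* The function $f=q_X-q_X(\beta_0)$ is nonnegative and nondecreasing on $[\beta_0,1)$, which has full $\mu$-measure. Set $L=h\sum_{n=1}^Nf(\beta_n)$ and $T=\int_{\beta_N}^1f\,d\mu$. Then

$$\mathcal R(X)-\mathcal R_N(X)=\Big(\int f\,d\mu-L\Big)-\frac L{2N+1}.$$

Since $f(\beta_0)=0$, the number $L$ is both a lower sum for $f$ on $[\beta_0,1)$ and an upper sum on $[\beta_0,\beta_N]$. Hence the term in parentheses lies in $[0,T]$. So does $L/(2N+1)$, because $0\le L\le Nhf(\beta_N)\le NT$. The error is therefore at most $T$ in absolute value, and $T\le2\varepsilon_N\|X\|_p$ by (2).

Finally, $\varepsilon_N\to0$ because it is the integral of a fixed integrable function over a set of measure $h\to0$. The error bound and the continuity of $\mathcal R$ give (5). □

## 6 Optimization

We now replace $\mathcal R$ by $\mathcal R_N$ in (1). Related consistency theories appear in [17] for composite problems and in [11] for stationary points in infinite dimensions.

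**Assumption 3** The space $Z$ is a reflexive Banach space, $Z_{\rm ad}\subset Z$ is nonempty, closed, bounded and convex, and $J:Z\to\mathcal X$ is completely continuous.

The set $Z_{\rm ad}$ is weakly sequentially compact, so $\mathcal R\circ J$ and $\mathcal R_N\circ J$ attain their minima on it. Any sequence in $Z_{\rm ad}$ lies in a closed separable subspace, on whose bounded sets the weak topology is metrizable. Each weak accumulation point of the sequence is thus the weak limit of a subsequence, and it belongs to $Z_{\rm ad}$.

**Theorem 2** (Kouri [9, Th. 3]) *Under Assumptions 2 and 3, let $z_N$ minimize $\mathcal R_N\circ J$ over $Z_{\rm ad}$ for each $N$. Then every weak accumulation point of $\{z_N\}$ solves (1).*

*Proof* Suppose $z_N\rightharpoonup z^\star$ along a subsequence, so that $J(z_N)\to J(z^\star)$. For each $y\in Z_{\rm ad}$, use (5) to pass to the limit in $\mathcal R_N(J(z_N))\le\mathcal R_N(J(y))$. □

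The same argument handles stationary points once stationarity is written as an inequality between function values. This reformulation is standard in convex composite optimization; see, e.g., [3]. Let $J$ be continuously Fréchet differentiable and let $\mathcal H:\mathcal X\to\mathbb R$ be convex and continuous. A point $z\in Z_{\rm ad}$ is *stationary* for $\mathcal H\circ J$ if

$$0\in\partial_C(\mathcal H\circ J)(z)+\mathcal N_{Z_{\rm ad}}(z),$$

where $\partial_C$ is the Clarke subdifferential and $\mathcal N_{Z_{\rm ad}}$ is the normal cone.

Under these hypotheses, the chain rule [4, Th. 2.3.10] states that $\partial_C(\mathcal H\circ J)(z)=J'(z)^*\partial\mathcal H(J(z))$. This set is also the subdifferential at $y=z$ of the continuous convex function $y\mapsto\mathcal H(J(z)+J'(z)(y-z))$. A continuous convex function $g$ is minimized over $Z_{\rm ad}$ at $z$ exactly when $0\in\partial g(z)+\mathcal N_{Z_{\rm ad}}(z)$ [5, Ch. I, Sect. 5]. Hence $z$ is stationary if and only if

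$$\mathcal H(J(z))\le\mathcal H\big(J(z)+J'(z)(y-z)\big)\qquad\forall\,y\in Z_{\rm ad}.\tag{6}$$

**Theorem 3** (Kouri [9, Th. 4]) *In addition to Assumptions 2 and 3, suppose that $J$ is continuously Fréchet differentiable with $J'(z)v=\langle\nabla J(z),v\rangle$, where $\nabla J:Z\to L^p(\Omega,\mathcal F,\mathbb P;Z^*)$ is completely continuous. If $z_N\in Z_{\rm ad}$ is stationary for $\mathcal R_N\circ J$ for each $N$, then every weak accumulation point of $\{z_N\}$ is stationary for $\mathcal R\circ J$.*

*Proof* Suppose $z_N\rightharpoonup z^\star$ along a subsequence, fix $y\in Z_{\rm ad}$, and let $D$ be the diameter of $Z_{\rm ad}$. We have

$$J'(z_N)(y-z_N)-J'(z^\star)(y-z^\star)=\langle\nabla J(z_N)-\nabla J(z^\star),y-z_N\rangle+\langle\nabla J(z^\star),z^\star-z_N\rangle.$$

The first term on the right has norm at most $D\|\nabla J(z_N)-\nabla J(z^\star)\|_{L^p(\Omega;Z^*)}$, which tends to zero. The second tends to zero almost surely and is dominated by $D\|\nabla J(z^\star)\|_{Z^*}\in\mathcal X$, so it too tends to zero in $\mathcal X$. Since also $J(z_N)\to J(z^\star)$, we can use (5) to pass to the limit in (6) with $(\mathcal H,z)=(\mathcal R_N,z_N)$. The result is (6) for $(\mathcal R,z^\star)$. □

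## 7 Conclusions

Under Assumption 1, identity (4) determines both the risk and the statistic of the spectral risk quadrangle. The uppermost unit of mass of $\nu$ defines the risk, and the gap between its support and that of the remaining mass defines the statistic. Under the hypotheses of Sect. 6, consistency of minimizers and of stationary points follows by applying the limit (5) to an inequality, with no need for convergence of subgradients. We have not revisited the optimality of the quadrature rule [9, Prop. 3], which none of these arguments requires.
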